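# A short proof and a necessary correction of the full-NT step iteration bound for monotone weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam and Aniversario stated an iteration bound for a full Nesterov–Todd step method for the weighted linear complementarity problem in a Euclidean Jordan algebra. We show that, for monotone problems, their theorem holds as printed exactly when the algebra is $\mathbb R^n$. In an arbitrary algebra we prove the same bound, with the same parameters and starting condition, after two changes: the target is placed in the Jordan frame of the scaled iterate, and the residual is measured through eigenvalues. Neither change has any effect on $\mathbb R^n$. The proof consists of an arithmetic–geometric mean inequality, one completed square and an induction.

**Keywords:** weighted linear complementarity problem, Euclidean Jordan algebra, full Nesterov–Todd step, arithmetic–geometric mean inequality

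**AMS Subject classification:** 90C51, 90C33

## 1. Introduction

In the weighted linear complementarity problem (WLCP) of Potra [12], one looks for two elements $x,s$ of a cone that satisfy a linear system and have a prescribed product $x\circ s=w$. Potra gave interior-point methods (IPMs) for the monotone problem on $\mathbb R^n$. Asadi et al. [1] treated that problem with full Newton steps, in the style of Roos et al. [13]. Chi et al. [4] proved existence results in Euclidean Jordan algebras (EJAs).

Outside $\mathbb R^n$ there are several notions of weighted center. Sturm and Zhang [14] defined one for semidefinite optimization through the symmetrically scaled iterate $v$. Chua [5] developed target following over symmetric cones from weighted barriers. Kheirfam and Aniversario [11] kept the equation $x\circ s=w$ and proposed a full Nesterov–Todd (NT) step IPM in an arbitrary EJA. Their main result [11, Theorem 1] asserts that the method reaches a strictly feasible pair with $\|w-x\circ s\|_F\le\varepsilon$ within

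$$
\left\lceil \frac{5(\ell+D)}{\ell}\,\log\frac{\ell/2+D}{\varepsilon}\right\rceil \tag{1.1}
$$

iterations. Here $c=x^0\circ s^0$ is the initial product, $\ell=\lambda_{\min}(c)$ and $D=\|w-c\|_F$.

Our aim is a simpler proof of this bound. The printed statement cannot be proved in full, because it is false in every EJA other than $\mathbb R^n$, even for monotone problems with a perfectly centered start (Theorem 2). For monotone problems we prove it as printed on $\mathbb R^n$ (Corollary 1), and in every EJA with an aligned target and an eigenvalue residual (Theorem 1).

The simplification comes from working with the arithmetic mean $m$ of the two new scaled iterates. Its square dominates, eigenvalue by eigenvalue, both the target and the new $v^2$, so both errors are bounded by traces. Strict feasibility is also read off from $m$. Unlike [11], we need no continuity argument in the step length, no estimate for the Jordan product of the directions, and no comparison of $x\circ s$ with $P(x^{1/2})s$.

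Several ingredients are borrowed. Weighting $v$ follows the viewpoint of [14]. The use of the sum and difference of the scaled directions is standard in full-step analyses; see [6, 13]. The eigenvalue arithmetic–geometric mean inequality is due, for matrices, to Bhatia and Kittaneh [3]. We prove the EJA form that we need.

Section 2 describes the problem and the algorithm, and Section 3 analyzes one step. Section 4 contains the iteration bound and the counterexample. Section 5 concludes.

## 2. WLCP and its central path

We use the basic theory of EJAs from [7]. Let $\mathcal J$ be an EJA of rank $r$, with unit $e$, cone of squares $\mathcal K$, inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$ and associated norm $\|\cdot\|_F$. We write $a\succeq b$ if $a-b\in\mathcal K$, and $a\succ b$ if $a-b\in\operatorname{int}\mathcal K$. For $z\succ0$, the quadratic representation $P(z)$ is a self-adjoint automorphism of $\mathcal K$. It satisfies $P(z)^\sigma=P(z^\sigma)$ for real $\sigma$, and

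$$
(P(z)a)^{-1}=P(z)^{-1}a^{-1}\qquad\text{for invertible }a. \tag{2.1}
$$

Write $\mathcal J$ as the direct sum of its simple ideals. The vector $\lambda(a)\in\mathbb R^r$ lists the eigenvalues of $a$ ideal by ideal, in decreasing order within each ideal. In particular, $\lambda(a)=a$ when $\mathcal J=\mathbb R^n$. Vectors in $\mathbb R^r$ are compared componentwise and carry the Euclidean norm. We need three standard facts.

**Lemma 1.** *Let $a,b\in\mathcal J$ and $z\succ0$.*

*(i) If $a\preceq b$, then $\lambda(a)\le\lambda(b)$.*

*(ii) $\|\lambda(a)-\lambda(b)\|\le\|a-b\|_F$.*

*(iii) If $a$ is invertible, then $P(z)a$ is invertible and has as many positive eigenvalues as $a$.*

Part (i) is a consequence of the min-max theorem, and (ii) restates the inequality $\langle a,b\rangle\le\langle\lambda(a),\lambda(b)\rangle$; see [2] and [9, Sects. 1–2]. Both are applied in each simple ideal. Part (iii) is Sylvester's law of inertia [10]. It holds because $P(z^\sigma)a$ is invertible for $0\le\sigma\le1$, so no eigenvalue crosses zero.

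Let $A,B:\mathcal J\to\mathcal J$ be linear, $q\in\mathcal J$ and $w\in\mathcal K$. The WLCP is

$$
Ax+Bs=q,\qquad x\circ s=w,\qquad x,s\succeq0 .
$$

Let $\mathcal F^0=\{(x,s):Ax+Bs=q,\ x,s\succ0\}$. We assume throughout that the problem is *monotone*:

$$
A\Delta x+B\Delta s=0\quad\Longrightarrow\quad\langle\Delta x,\Delta s\rangle\ge0. \tag{2.2}
$$

This hypothesis is not stated in [11], but it is used in the proof of Lemma 4 there. It cannot be dropped: for $\mathcal J=\mathbb R$, the constraint $x+s=2$ and the weight $w=2$, every feasible pair has $w-xs\ge1$.

For $x,s\succ0$ there is a unique $u\succ0$, the NT scaling point, with $P(u)s=x$ [8, Lemma 3.2]. Put

$$
v=v(x,s)=P(u)^{-1/2}x=P(u)^{1/2}s .
$$

Then $v\succ0$ and $\operatorname{tr}(v^2)=\langle x,s\rangle$.

Fix $(x^0,s^0)\in\mathcal F^0$, and let $c,\ell,D$ be as in Section 1. The targets that define the central path are

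$$
w(t)=(1-t)w+tc,\qquad 0\le t\le1 .
$$

We have normalized $t$ to start at $1$, and we do not divide $v$ by the square root of the path parameter. In this notation, the proximity condition $\delta\le\tau=\gamma/2$ of [11] is $\|w(t)-v^2\|_F\le t\ell/2$. Thus the starting point in [11] is required to satisfy

$$
\ell>0,\qquad \|c-v(x^0,s^0)^2\|_F\le\ell/2 . \tag{2.3}
$$

The *full-NT step with target $y$* is $(x^+,s^+)=(x+\Delta x,s+\Delta s)$, where

$$
A\Delta x+B\Delta s=0,\qquad d_x+d_s=v^{-1}\circ(y-v^2), \tag{2.4}
$$

with $d_x=P(u)^{-1/2}\Delta x$ and $d_s=P(u)^{1/2}\Delta s$. By (2.2), the first equation gives $\langle d_x,d_s\rangle\ge0$. If also $d_x+d_s=0$, then $d_x=d_s=0$. Hence the square system (2.4) has exactly one solution.

The method of [11], which we call the *original method*, uses the target $y=w(t)$. It multiplies $t$ by $1-\theta$ in each iteration, with $\theta=\ell/(5(\ell+D))$, and stops when $\|w-x\circ s\|_F\le\varepsilon$. Its analysis uses the identity $v\circ(v^{-1}\circ y)=y$. This fails in general, but holds if $v$ and $y$ share a Jordan frame.

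We therefore take a spectral decomposition $v=\sum_i\lambda_i(v)e_i$ and define the *aligned target* and the *residual* by

$$
\hat y=\sum_{i=1}^r\lambda_i(y)e_i,\qquad
\rho(x,s;y)=\|\hat y-v^2\|_F=\|\lambda(y)-\lambda(v^2)\| .
$$

If the frame is not unique, any choice will do. Lemma 1(ii) gives

$$
\rho(x,s;y)\le\|y-v^2\|_F,\qquad \rho(x,s;y')\le\rho(x,s;y)+\|y-y'\|_F . \tag{2.5}
$$

> **Algorithm 1: Full-NT step IPM with aligned targets**
>
> **Input:** $\varepsilon>0$, $\theta\in(0,1)$, and $(x^0,s^0)\in\mathcal F^0$ satisfying (2.3).
>
> Set $k=0$ and $t_0=1$.
>
> **while** $\rho(x^k,s^k;w)>\varepsilon$ **do**
>
> - obtain $(x^{k+1},s^{k+1})$ from $(x^k,s^k)$ by the full-NT step with target $\widehat{w(t_k)}$;
> - set $t_{k+1}=(1-\theta)t_k$ and $k:=k+1$.
>
> **end while**

We reduce $t$ after the step, as in the analysis of [11, Sect. 4]. The pseudocode of [11] lists the reduction first. Our statements about the original method cover both orders.

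## 3. Analysis of the algorithm

On $\mathbb R^n$, the first lemma is just $\sqrt{ab}\le(a+b)/2$.

**Lemma 2.** *Let $x,s,z\succ0$ and $m=\frac12\big(P(z)^{-1}x+P(z)s\big)$. Then $\lambda(v(x,s))\le\lambda(m)$.*

*Proof.* Everything splits over the simple ideals, so we may take $\mathcal J$ simple. Put $a=P(z)^{-1}x$, $b=P(z)s$ and $v=v(x,s)$. Fix $j$, and let $\alpha\in(0,\lambda_j(v))$ not be an eigenvalue of $v$. Then

$$
2(m-\alpha e)\succeq a-\alpha^2b^{-1}=P(z^{-1})P(u^{1/2})\big(v-\alpha^2v^{-1}\big),
$$

where the inequality is $b+\alpha^2b^{-1}\succeq2\alpha e$ and the equality comes from (2.1). The element $v-\alpha^2v^{-1}$ is invertible and has at least $j$ positive eigenvalues. By Lemma 1(iii) and (i), $m-\alpha e$ also has at least $j$ positive eigenvalues. Thus $\lambda_j(m)>\alpha$, and we let $\alpha$ increase to $\lambda_j(v)$. ∎

The next lemma gives strict feasibility and quadratic convergence together.

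**Lemma 3.** *Assume (2.2). Let $(x,s)\in\mathcal F^0$, $\mu>0$, $y\succeq\mu e$ and $\rho:=\rho(x,s;y)\le\mu/2$. Then the full-NT step with target $\hat y$ satisfies*

$$
(x^+,s^+)\in\mathcal F^0,\qquad \rho(x^+,s^+;y)\le\rho^2/\mu .
$$

*Proof.* Write $v_i=\lambda_i(v)$ and $y_i=\lambda_i(y)$, so that $v_i^2\ge y_i-\rho\ge\mu/2$. Put $p=(d_x+d_s)/2$, $h=(d_x-d_s)/2$ and $m=v+p$. Then

$$
x^+=P(u)^{1/2}(m+h),\qquad s^+=P(u)^{-1/2}(m-h). \tag{3.1}
$$

From (2.4) we obtain

$$
p=\sum_i\frac{y_i-v_i^2}{2v_i}\,e_i,\qquad m=\sum_i\frac{y_i+v_i^2}{2v_i}\,e_i,\qquad m^2=\hat y+p^2 . \tag{3.2}
$$

Since $\|p\|_F^2-\|h\|_F^2=\langle d_x,d_s\rangle\ge0$, we have

$$
\|h\|_F^2\le\|p\|_F^2\le\frac{\rho^2}{2\mu}<\mu . \tag{3.3}
$$

By (3.2), $m\succeq\sqrt\mu\,e$. Hence $m\pm h\succ0$, and $(x^+,s^+)\in\mathcal F^0$.

Let $v_+=v(x^+,s^+)$, and consider the vectors

$$
\lambda(m^2)-\lambda(y)\qquad\text{and}\qquad\lambda(m^2)-\lambda(v_+^2).
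$$

By (3.2) and Lemma 1(i), the first is nonnegative and its entries sum to $\|p\|_F^2$. The second is nonnegative by Lemma 2, applied to $x^+,s^+$ with $z=u^{1/2}$. By (3.1), its entries sum to

$$
\|m\|_F^2-\langle x^+,s^+\rangle=\|m\|_F^2-\langle m+h,m-h\rangle=\|h\|_F^2 .
$$

The norm of a nonnegative vector is at most the sum of its entries. Therefore, by the triangle inequality and (3.3),

$$
\|\lambda(y)-\lambda(v_+^2)\|\le\|p\|_F^2+\|h\|_F^2\le\rho^2/\mu. \qquad ∎
$$

## 4. Iteration bound

By (2.3) and (2.5), Algorithm 1 stops at once if $\varepsilon\ge\ell/2+D$. We therefore take $0<\varepsilon<\ell/2+D$.

**Theorem 1.** *Let the WLCP be monotone, let $(x^0,s^0)\in\mathcal F^0$ satisfy (2.3), and let $0<\theta\le\ell/(2\ell+4D)$. Then Algorithm 1 is well defined and returns $(x,s)\in\mathcal F^0$ with $\rho(x,s;w)\le\varepsilon$ after at most*

$$
\left\lceil\frac1\theta\log\frac{\ell/2+D}{\varepsilon}\right\rceil
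$$

*iterations. In particular, $\theta=\ell/(5(\ell+D))$ is admissible and gives the bound (1.1).*

*Proof.* We show by induction that

$$
(x^k,s^k)\in\mathcal F^0,\qquad\rho\big(x^k,s^k;w(t_k)\big)\le t_k\ell/2 . \tag{4.1}
$$

For $k=0$ this follows from (2.3) and (2.5). Suppose it holds for $k$. Since $w(t_k)\succeq t_kc\succeq t_k\ell e$, Lemma 3 applies with $\mu=t_k\ell$. So the next iterate lies in $\mathcal F^0$, and

$$
\rho\big(x^{k+1},s^{k+1};w(t_{k+1})\big)\le\frac{t_k\ell}{4}+\theta t_kD\le\frac{(1-\theta)t_k\ell}{2},
$$

where the first inequality uses Lemma 3 and (2.5), and the second is the assumption on $\theta$. This proves (4.1). Using (2.5) once more,

$$
\rho(x^k,s^k;w)\le t_k(\ell/2+D)\le\exp(-k\theta)\,(\ell/2+D),
$$

and the bound follows. ∎

**Corollary 1.** *Let $\mathcal J=\mathbb R^n$, let the WLCP be monotone, and let $(x^0,s^0)\in\mathcal F^0$. Then the original method returns $(x,s)\in\mathcal F^0$ with $\|w-x\circ s\|_F\le\varepsilon$ within (1.1) iterations.*

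*Proof.* Here $v^2=x\circ s$ and $\hat y=y$. So (2.3) is automatic, $\rho(x,s;w)=\|w-x\circ s\|_F$, and Algorithm 1 is the original method. Its first step is zero, and reducing $t$ before each step merely omits that step. ∎

This completes the proof of the bound. We now show that Corollary 1 extends to no other algebra.

**Theorem 2.** *Suppose that $\mathcal J$ is not isomorphic to $\mathbb R^r$. Let $w=\beta e$ with $0\le\beta<1$, let $0<\varepsilon<\|e-w\|_F$, and let $M$ be a positive integer. There is a monotone WLCP with weight $w$, and a point $(x^0,s^0)\in\mathcal F^0$ with $c=v(x^0,s^0)^2=e$, for which the original method does not stop within $M$ iterations.*

Since (1.1) depends only on $w$, $c$ and $\varepsilon$, this contradicts [11, Theorem 1].

*Proof.* **The instance.** Take a Jordan frame $e_1,\dots,e_r$. It does not span $\mathcal J$, so after renumbering the Peirce space $\mathcal J_{12}$ is nonzero. It contains an element $f$ with $f^2=e_1+e_2$ [7, Chap. IV]. The span of $e_1,e_2,f$ is annihilated by $e-e_1-e_2$. It is a copy of the algebra of real symmetric $2\times2$ matrices, with

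$$
e_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad e_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad f=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

For a parameter $\varphi>0$, put

$$
G=\begin{pmatrix}\cosh\varphi&\sinh\varphi\\ \sinh\varphi&\cosh\varphi\end{pmatrix},\qquad z=G+(e-e_1-e_2)\succ0,
$$

and use the variables $\bar x=P(z)^{-1}x$ and $\bar s=P(z)s$. Let the system $Ax+Bs=q$ be

$$
\langle e_1,\bar x\rangle e_1-\bar s=e_1-e .
$$

It is monotone, because its homogeneous solutions satisfy $\langle\Delta x,\Delta s\rangle=\langle\Delta\bar x,\Delta\bar s\rangle=\langle e_1,\Delta\bar x\rangle^2$. Start from $\bar x=\bar s=e$, that is, from $x^0=z^2$ and $s^0=z^{-2}$. Then $c=v(x^0,s^0)=e$.

**The iterates.** The targets are $\omega_ke$, where $\omega_k=\beta+(1-\beta)(1-\theta)^k$ decreases strictly from $\omega_0=1$. For a target $\omega e$, applying $P(u)^{1/2}$ to the second equation of (2.4) gives

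$$
\Delta x+P(u)\Delta s=\omega s^{-1}-x .
$$

This equation keeps its form in the barred variables. Indeed, $\bar s^{-1}=P(z)^{-1}s^{-1}$, and $\bar u=P(z)^{-1}u$ satisfies $P(\bar u)=P(z)^{-1}P(u)P(z)^{-1}$, so it is the scaling point of $(\bar x,\bar s)$.

Suppose that $\bar x=ae_1+b(e-e_1)$ and $\bar s=ae_1+(e-e_1)$ with $a,b>0$. Then $\bar u=e_1+\sqrt b\,(e-e_1)$, and substitution shows that the step is

$$
\Delta\bar s=\frac{\omega-a^2}{2a}\,e_1,\qquad\Delta\bar x=\Delta\bar s+(\omega-b)(e-e_1).
$$

Hence, for $k\ge0$,

$$
\bar x^{k+1}=a_ke_1+\omega_k(e-e_1),\qquad\bar s^{k+1}=a_ke_1+(e-e_1),
$$

where $a_0=1$ and $a_k=\frac12(a_{k-1}+\omega_k/a_{k-1})$. By induction $a_{k-1}^2\ge\omega_{k-1}>\omega_k$, and

$$
\eta_k:=a_k^2-\omega_k=\left(\frac{a_{k-1}^2-\omega_k}{2a_{k-1}}\right)^2>0\qquad(k\ge1). \tag{4.2}
$$

These numbers do not depend on $\varphi$.

**The residual.** The $2\times2$ blocks of $x^{k+1}$ and $s^{k+1}$ are $G\operatorname{diag}(a_k,\omega_k)G$ and $G^{-1}\operatorname{diag}(a_k,1)G^{-1}$. Their matrix product is $\omega_kI+\eta_kG\operatorname{diag}(1,0)G^{-1}$. Taking its symmetric part gives

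$$
x^{k+1}\circ s^{k+1}=\omega_ke+\eta_k\big(\cosh^2\!\varphi\;e_1-\sinh^2\!\varphi\;e_2\big). \tag{4.3}
$$

Since $\omega_k>\beta$, it follows that $\|w-x^{k+1}\circ s^{k+1}\|_F\ge\eta_k\cosh^2\varphi$. Choose $\varphi$ so large that this exceeds $\varepsilon$ for $1\le k\le M$. Iterates $0$ and $1$ coincide and have residual $\|e-w\|_F>\varepsilon$. So the stopping test fails at iterates $0,\dots,M+1$. If $t$ is reduced before each step, the repeated iterate is omitted and the test fails at iterates $0,\dots,M$. ∎

For a concrete case, take symmetric $2\times2$ matrices, $w=0$ and $\varepsilon=1$. Then (1.1) equals $8$. Since $a_k\le1$, formula (4.2) gives $\eta_k\ge\theta^2(1-\theta)^{14}/4>5\cdot10^{-4}$ for $1\le k\le8$. Thus $\cosh\varphi=50$ violates the bound.

The example also locates the faulty step. The proof of [11, Theorem 1] uses, in our notation, the equality $\|w(t)-x\circ s\|_F=\|w(t)-v^2\|_F$. In the example the targets are multiples of $e$, so Algorithm 1 takes the same steps as the original method. The right side is then at most $1/2$ by (4.1), while the left side is unbounded in $\varphi$ by (4.3).

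## 5. Concluding remarks

For monotone problems, the bound (1.1) follows from the identity $m^2=\hat y+p^2$ and the arithmetic–geometric mean inequality. On $\mathbb R^n$ this proves the theorem of [11] as printed. In every other EJA the printed theorem is false, and Theorem 1 gives a corrected form with the same constants. It also allows the larger update $\theta=\ell/(2\ell+4D)$.

Outside $\mathbb R^n$, the corrected conclusion concerns the eigenvalues of $v^2$, which for symmetric matrices are those of $XS$. For $w=0$ it yields the usual gap estimate $\langle x,s\rangle\le\sqrt r\,\varepsilon$. It does not assert that $x\circ s$ is within $\varepsilon$ of $w$, and we claim no iteration bound for that requirement in these algebras.
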